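# Hardness of approximation for disjoint covers by disks of nearly equal radii and by unit balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the *Disjoint Covers Problem*, which asks for the largest number of pairwise disjoint groups of sensors, each serving all the given customers. It is the sensor network case of the *Multi-Mode Set Covering Problem*, and it can be approximated within $O(\log n)$ without any use of geometry. We show that circular ranges help very little. Fix $\varepsilon>0$ and let the ranges be disks in the plane with radii in $[1,1+\varepsilon]$. For every fixed $K\ge4$, it is $\mathcal{NP}$-hard to distinguish instances with $K$ disjoint covers from instances with at most three. Under the Exponential Time Hypothesis, no polynomial algorithm achieves ratio $o(\log n/\log\log n)$. For unit balls in three dimensions, it is $\mathcal{NP}$-hard to distinguish $\Omega(\log n)$ disjoint covers from at most one, which matches the known algorithm up to a constant factor. The case of disks with exactly equal radii remains open.

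## 1 Introduction

Given a finite set $I$ of *customers* and a finite set $J$ of *sensors*, each with a range, a *cover* is a set of sensors whose ranges together contain $I$. The *Disjoint Covers Problem* (*DCP*) asks for the maximum number $\nu$ of pairwise disjoint covers. As usual, we also call the customers *rows* and the sensors *columns*, and we set $n=|I|+|J|$.

Colombo, Cordone and Lulli [6] introduced the *Multi-Mode Set Covering Problem* (*MM-SCP*), in which several covering problems, one for each *mode*, compete for the same columns. In their sensor network application, every mode must serve every customer and no site can be shared. When all modes have the same covering pattern, the constraints are

$$\sum_{j\in J}a_{ij}x_{jm}\ge 1\qquad i\in I,\ m\in M \tag{1a}$$

$$\sum_{m\in M}x_{jm}\le 1\qquad j\in J \tag{1b}$$

$$x_{jm}\in\{0,1\}\qquad j\in J,\ m\in M \tag{1c}$$

where $a_{ij}=1$ if sensor $j$ reaches customer $i$, and $a_{ij}=0$ otherwise. These constraints are feasible exactly when $|M|\le\nu$.

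It is proved in [6] that feasibility of the general *MM-SCP* is $\mathcal{NP}$-complete with two modes. That proof uses arbitrary covering patterns, and it does not address instances with spare capacity. One may therefore hope that the problem becomes easy when the ranges are round and the sites could host many more networks than are requested.

We prove that this is not the case. In the plane, with radii equal up to a factor $1+\varepsilon$, it is $\mathcal{NP}$-hard to place four networks even if any prescribed constant number of them would fit. In space, with identical spherical ranges, it is $\mathcal{NP}$-hard to place two networks even if $\Omega(\log n)$ would fit.

### Taxonomy

For arbitrary set systems, the *DCP* can be approximated within $O(\log n)$, and this order cannot be improved under standard complexity assumptions [9]. It is also hard to find two disjoint covers when any fixed number of them exist [1, 11]. These lower bounds do not use geometric ranges.

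Geometry often removes the logarithm. Gibson and Varadarajan [10] give a constant ratio for the translates of a fixed convex polygon. Pandit, Pemmaraju and Varadarajan [16] give one for unit disks when the customers are the centers of the disks. If a sensor may divide its battery among several covers, the problem reduces to weighted set covering [2]. It then has a constant ratio for arbitrary disks [5] and an approximation scheme for unit disks [13].

For disjoint covers of arbitrary points by disks, the best ratio known to us is the general one. Pach and Pálvölgyi [14] showed that a covering by unit disks can be arbitrarily thick and still not split into two covers; see [7] for a survey. This excludes a constant ratio measured against the minimum coverage, which is the benchmark in [10, 16]. It does not exclude a constant ratio measured against the optimum. To our knowledge, no superconstant hardness of approximation was known for disks or balls.

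Three ingredients of our proofs come from earlier work:

- The system $H$ of Section 3.1 is essentially the hypergraph of Pálvölgyi [15].
- The placement of its recursive parts in Lemma 4 adapts the construction of [14].
- Replacing a row by a whole system resembles the extension operation described in [7, Section 2.2.2].

### Applications

*Sensor Networks.* With unit batteries that cannot be paused, $\nu$ is the longest time for which all customers can be monitored [4, 17]. Our lower bounds therefore also hold for the *sensor cover problem* with arbitrary durations [3].

*Domatic Partitions.* The *domatic number* of a graph is its maximum number of disjoint dominating sets. It has a constant-factor approximation on unit disk graphs [16]. We show that it has none on general disk graphs, unless $\mathcal P=\mathcal{NP}$.

### Structure of the paper

Section 2 states the two main theorems and derives their consequences. Section 3 proves the theorem for the plane, and Section 4 uses the same tools to prove the theorem for space. Section 5 lists the questions left open.

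## 2 Computational complexity and approximability

Disks and balls are closed, and all coordinates and radii are rational numbers written in binary. An algorithm has *ratio* $\rho$ if it always returns at least $\nu/\rho$ disjoint covers. The *size* $N\geq 2$ of a *3-SAT* formula is its number of variables plus its number of clauses.

**Theorem 1** *Fix a rational $\varepsilon\in(0,1)$. Given a 3-SAT formula $\Phi$ of size $N$ and an integer $K\ge1$, one can build in time $(NK)^{O(K)}$ an instance of the DCP whose ranges are disks in the plane with radii in $[1,1+\varepsilon]$, such that $\nu\ge K$ if $\Phi$ is satisfiable and $\nu\le3$ otherwise.*

**Theorem 2** *Given a 3-SAT formula $\Phi$ of size $N$ and an integer $K\ge1$, one can build in time $N^{O(1)}2^{O(K)}$ an instance of the DCP whose ranges are unit balls in $\mathbb R^3$, such that $\nu\ge K$ if $\Phi$ is satisfiable and $\nu\le1$ otherwise.*

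We use the Exponential Time Hypothesis (*ETH*) in the form given by the sparsification lemma [12]: *3-SAT* cannot be decided in time $2^{o(N)}$.

**Corollary 1** *Fix $\varepsilon>0$. For disks in the plane with radii in $[1,1+\varepsilon]$, the DCP has no polynomial algorithm with*

1. *a constant ratio, unless $\mathcal P=\mathcal{NP}$;*
2. *ratio $(\log n)^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, unless $\mathcal{NP}$ has quasi-polynomial algorithms;*
3. *ratio $c\log n/\log\log n$, for a suitable constant $c>0$, unless ETH fails.*

**Proof.** An algorithm with ratio below $K/3$ on the instance of Theorem 1 returns more than three covers exactly when $\Phi$ is satisfiable. Moreover, $\log n=O(K\log(NK))$.

For the first claim, take $K$ constant. For the second, take $K=\lceil\log N\rceil^{d}$ with $d=\lceil1/\gamma\rceil$. The reduction is then quasi-polynomial, and $(\log n)^{1-\gamma}=o(K)$. For the third, take $K=\lceil\sqrt N\rceil$. Then $\log n/\log\log n=O(K)$, and the total running time is $2^{O(\sqrt N\log N)}$. ■

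**Corollary 2** *There is $c>0$ such that, for unit balls in $\mathbb R^3$, it is $\mathcal{NP}$-hard to distinguish $\nu\ge c\log n$ from $\nu\le1$. Hence the best ratio attainable in polynomial time is $\Theta(\log n)$, unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Take $K=\lceil\log N\rceil$ in Theorem 2, so that $n=N^{O(1)}$. The upper bound is that of [9]. ■

**Corollary 3** *The domatic number of disk graphs cannot be approximated within any constant factor in polynomial time, even if the disks are given, unless $\mathcal P=\mathcal{NP}$.*

**Proof.** Take the instance of Theorem 1. Delete repeated customers, and sensors that cover no customer. Around each customer draw a disk so small that it meets only the sensor disks containing that customer, and no other small disk. Consider the intersection graph of all the disks.

Every cover dominates this graph, because each sensor shares a customer with some member of the cover. So the domatic number is at least $K$ if $\Phi$ is satisfiable.

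Conversely, the sensors in the union of two disjoint dominating sets form a cover. Indeed, the small disk of a customer is absent from one of the two sets, which must dominate it through a sensor. Eight disjoint dominating sets would thus give $\nu\ge4$. So the domatic number is at most seven if $\Phi$ is unsatisfiable. ■

## 3 A reduction for disks in the plane

This section proves Theorem 1. We first build the instance as an abstract set system (Sections 3.1–3.3). We then represent it by parabolas (Section 3.4), and finally replace the parabolas by circles (Section 3.5).

The construction is recursive. Each gadget is meant to make a choice, and an assignment of modes can evade that choice at certain places. At each such place we put a copy of the whole construction, built for one mode fewer. If the formula is satisfiable, the gadget supplies the missing mode to every copy. If it is not, evading the choice leaves some copy without help, and the argument continues inside that copy.

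### 3.1 Systems and joins

A *system* consists of rows, columns and a covering relation, with each row assigned to *side* 1 or *side* 2. Let $k=(k_1,k_2)$ be a pair of nonnegative integers. A *$k$-solution* gives each column at most one label $(g,i)$, where $g\in\{1,2\}$ and $1\le i\le k_g$. It must do so in such a way that each row of side $g$ is covered by columns with all the labels $(g,1),\dots,(g,k_g)$. In other words, it solves an *MM-SCP* in which $k_g$ modes serve the rows of side $g$. We call $g$ the side of the label $(g,i)$.

A system is *$k$-feasible* if it has a $k$-solution. This property is preserved when $k$ decreases. Forgetting the sides, we have

$$(K,K)\text{-feasible}\ \Rightarrow\ \nu\ge K,\qquad\qquad \nu\ge4\ \Rightarrow\ (2,2)\text{-feasible}. \tag{2}$$

For the first implication, the $i$-th cover consists of the columns labelled $(1,i)$ or $(2,i)$.

Let $e_1=(1,0)$ and $e_2=(0,1)$. For $k_1,k_2\ge1$, a system is *almost $k$-feasible* if it is both $(k-e_1)$-feasible and $(k-e_2)$-feasible.

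The *join* $A_1*A_2$ of two systems is their disjoint union together with one new column, the *root*. The root covers exactly the rows of side 1 of $A_1$ and the rows of side 2 of $A_2$.

**Lemma 1**

*(a) Let $k_1,k_2\ge1$, and let $A_g$ be $(k-e_g)$-feasible for $g=1,2$. Then $A_1*A_2$ is almost $k$-feasible. If, in addition, $A_1$ or $A_2$ is $k$-feasible, so is $A_1*A_2$.*

*(b) Let a system be assembled by joins from disjoint pieces, and let its columns be labelled in any way. Then some piece is* unaided*: for $g=1,2$, no root of these joins with a label of side $g$ covers a row of side $g$ in that piece.*

**Proof.** (a) Take a $(k-e_1)$-solution of $A_1$ and a $(k-e_1-e_2)$-solution of $A_2$, and label the root $(2,k_2)$. This is a $(k-e_1)$-solution of the join. If $A_2$ is $k$-feasible, take instead a $k$-solution of $A_2$ and label the root $(1,k_1)$, which gives a $k$-solution. The other two cases are symmetric.

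(b) Start from the outermost join. Pass to its second operand if its root has a label of side 1, and to its first operand otherwise. Repeat until a piece is reached. No root met on the way covers, in the chosen operand, a row on the side of its own label. The other roots cover no row of the piece. ■

For $a,b\ge1$, let $H(0,b)$ be a single row of side 1 and $H(a,0)$ a single row of side 2, both without columns. Let

$$H(a,b)=H(a-1,b)*H(a,b-1),\qquad H=H(K,K).$$

The system $H$ has $2^{O(K)}$ rows and columns.

**Lemma 2** *$H$ is $(K,0)$-feasible and $(0,K)$-feasible, but not $(1,1)$-feasible.*

**Proof.** Label the root of every copy of $H(a,b)$ with $(1,a)$. By induction, this is an $(a,0)$-solution of $H(a,b)$. The second claim is symmetric. The third follows from Lemma 1(b), since the pieces are single rows without columns. ■

### 3.2 A selection problem

A *diagram* is a sequence of *gadgets*. Each gadget is a sequence of *groups*, and each group is a possibly empty sequence of *ports*, with a side shared by all its ports. Thus the ports are linearly ordered. There are two kinds of gadgets:

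- a *switch* has a group of side 2 followed by a group of side 1;
- a *clause gadget* has one, two or three groups, all of the same side and each with one port.

The ports are perfectly matched by *wires*. Each wire joins two ports of the same side, and the ends of two wires of the same side never alternate in the order of the ports. A *selection* picks one group from every gadget so that no wire has both ends in picked groups.

**Lemma 3** *From $\Phi$ one can build in polynomial time a diagram that has a selection if and only if $\Phi$ is satisfiable.*

**Proof.** De Berg and Khosravi [8] proved that *3-SAT* remains $\mathcal{NP}$-complete in the following form. Each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings, in which the variables are disjoint segments of a horizontal line. The positive clauses lie above the line, the negative ones below it, and each clause is joined to its variables by vertical legs. Convert $\Phi$ to this form. The legs order the occurrences of each sign from left to right, and the occurrences of two clauses of the same sign never alternate.

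For each variable, from left to right, list three things:

1. one *relay* for each positive occurrence, in order;
2. a *main switch*;
3. one relay for each negative occurrence, in order.

A relay is a switch with one port on each side. The main switch has one port of side 2 for each positive relay and one port of side 1 for each negative relay. Wire these ports, in nested fashion, to the ports of the same side in those relays.

For each positive clause, insert a clause gadget of side 1, with one group per literal, immediately after the relay of its last occurrence. Wire its ports, in nested fashion, to the ports of side 1 in the relays of its occurrences. Treat the negative clauses in the same way on side 2.

On each side, the ends of the wires leaving a main switch form a block of consecutive ports. The remaining wires follow the pattern of the clauses. Hence no two wires of the same side alternate.

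Given a selection, set a variable to true when its main switch picks side 1. A positive clause picks the port of some occurrence. The corresponding relay must then pick side 2, so the main switch must pick side 1, and the clause is satisfied. Negative clauses are symmetric.

Conversely, given a satisfying assignment, let each main switch pick side 1 exactly when its variable is true. Let all the relays of that variable pick the opposite side, and let each clause gadget pick a true literal. This is a selection. ■

### 3.3 The recursive system

Fix the diagram of Lemma 3. We define a system $F(k)$ for every $k\ne(0,0)$ with $0\le k_1,k_2\le K$. If $k_1=0$ or $k_2=0$, let $F(k)=H(k_1,k_2)$, which is a single uncovered row. Otherwise, put

$$G=F(k-e_1)*F(k-e_2)$$

and proceed in three steps. Every use of $G$ or $H$ below denotes a fresh copy.

**Groups** For a group $\Gamma$ of side $g$, let $C_0$ have no columns and one *port row* of side $g$ for each port of $\Gamma$. For $i=1,\dots,k_g$, let

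$$C_i=\begin{cases}C_{i-1}*G&\text{if }g=1,\\ G*C_{i-1}&\text{if }g=2.\end{cases}$$

Set $C_\Gamma=C_{k_g}$. The roots of these $k_g$ joins all cover the port rows of $\Gamma$.

**Gadgets** For each gadget, join the systems $C_\Gamma$ of its groups from left to right. The disjoint union of the resulting systems is the *frame*.

**Wires** For each wire of side $g$, with ends $u<v$, add a copy of $H$ and move all its rows to side $g$. The rows that had side 1 in $H$ are *attached* to $u$, and the others to $v$. A row attached to a port is covered by its columns in $H$ and by all the columns covering that port row. Finally, delete the port rows. The result is $F(k)$.

**Proposition 1** *If the diagram has a selection, every $F(k)$ is $k$-feasible. If it has none, no $F(k)$ is $(2,2)$-feasible.*

**Proof.** We use induction on $k_1+k_2$. Both claims are immediate when $k_1=0$ or $k_2=0$.

Suppose that a selection exists. By induction and Lemma 1(a), $G$ is almost $k$-feasible. Each $C_\Gamma$ then has two properties.

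- It is almost $k$-feasible. Label the root of $C_i$ with $(g,i)$ whenever this label is required, and solve the copies of $G$ separately.
- It becomes $k$-feasible when its port rows are deleted. Indeed, $C_0$ is then empty, and Lemma 1(a) applies to each join in turn.

Delete the port rows of the picked groups. Every gadget is now a join of almost $k$-feasible systems, one of which is $k$-feasible. By Lemma 1(a), what remains of the frame has a $k$-solution.

Consider a wire of side $g$. At least one of its ends is not in a picked group, so the rows attached to that end already receive all $k_g$ labels. By Lemma 2, the columns of its copy of $H$ can supply these labels to the rows attached to the other end. Hence $F(k)$ is $k$-feasible.

Suppose now that no selection exists and that $F(k)$ has a $(2,2)$-solution. Apply Lemma 1(b) to each gadget of the frame, taking as pieces the systems $C_0$ and the copies of $F(k-e_1)$ and $F(k-e_2)$. An unaided piece cannot be one of these copies, since the copy would be $(2,2)$-feasible by itself, against the inductive hypothesis. So every gadget has a group whose system $C_0$ is unaided.

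These groups do not form a selection. Thus some wire, say of side $g$, has both ends in them. All the rows of its copy of $H$ must then receive the labels $(g,1)$ and $(g,2)$ from columns of that copy. Renaming these labels $(1,1)$ and $(2,1)$ gives a $(1,1)$-solution of $H$, against Lemma 2. ■

The system $F(k)$ contains $(NK)^{O(1)}$ copies of the two preceding systems and $N^{O(1)}$ copies of $H$. The recursion has depth at most $2K$, so $F(K,K)$ has size $(NK)^{O(K)}$. By (2), it has the gap required by Theorem 1. It remains to realize it by disks.

### 3.4 Drawings with parabolas

A *drawing* of a system assigns a point $(x,w)$ to each row, and one of two descriptions to each column.

- A *central* column is a triple $(a,t_1,t_2)$. Its *margin* at a row $(x,w)$ of side $g$ is $t_g-(x-a)^2-w$.
- A *lateral* column of side $g$ is a quadratic polynomial $q$ with positive leading coefficient, called its *curvature*. It must cover no row of the other side. Its margin at a row $(x,w)$ of side $g$ is $w-q(x)$.

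We require each margin to be positive if the column covers the row, and negative otherwise.

**Contraction** Given $s>0$ and an *anchor* $(\xi,\omega_1,\omega_2)$, we contract a drawing as follows, where $g$ is the side of the row or of the lateral column:

$$\begin{aligned}(x,w)&\mapsto(\xi+sx,\ \omega_g+s^2w),\\ (a,t_1,t_2)&\mapsto(\xi+sa,\ \omega_1+s^2t_1,\ \omega_2+s^2t_2),\\ q(x)&\mapsto\omega_g+s^2q\big((x-\xi)/s\big).\end{aligned}$$

This multiplies all margins by $s^2$ and preserves curvatures. As $s\to0$, the rows of side $g$ tend to $(\xi,\omega_g)$ and the central columns tend to $(\xi,\omega_1,\omega_2)$. A lateral column of side $g$ and curvature $\kappa$ tends to $\omega_g+\kappa(x-\xi)^2$.

**Skeletons** A *marker* is a system with no columns and two rows, one of each side. Each marker is given a *type*, 1 or 2. A *skeleton* is a system built from markers by disjoint unions and joins, subject to one restriction: in every join $A_1*A_2$, either all markers of $A_2$ have type 1 or all markers of $A_1$ have type 2. Empty operands are allowed.

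**Lemma 4** *Let $0<\delta\le1/2$. Every skeleton has a drawing with central columns only, in which the row of side $g$ of each marker $v$ is a point $(x_v,w_g(v))$, and:*

1. *the numbers $x_v$ increase strictly in the left-to-right order of the markers in the defining expression;*
2. *$|w_g(u)-w_g(v)|\le\delta(x_u-x_v)^2$ for all $u,v,g$;*
3. *$w_g(v)\le0$, with equality if $v$ has type $g$.*

**Proof.** We use induction on the expression. A single marker is drawn at the origin. Contraction preserves properties 1 and 2.

For a disjoint union, contract the $i$-th operand at the anchor $(i,0,0)$. In the limit $s\to0$, every margin between different operands is at most $-1$, and property 2 holds strictly between them. So any small $s$ will do.

For a join in which all markers of $A_2$ have type 1, contract $A_1$ at $(-1,0,0)$ and $A_2$ at $(1,0,-\delta)$. Property 3 is preserved. In the limit, the margins between the two operands are at most $-4+\delta$, and property 2 holds strictly between them. Draw the root as

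$$(a,\ 1+a^2,\ 1+a^2+3a),\qquad a=-\delta/8.$$

Its margins tend to the following values.

| | side 1 | side 2 |
|---|---|---|
| rows of $A_1$ | $\delta/4$ | $-\delta/8$ |
| rows of $A_2$ | $-\delta/4$ | $3\delta/8$ |

These are the signs required by a join. The other kind of join is obtained by exchanging the two sides and the two operands, and reflecting $x$. ■

In particular, $H$ has a drawing with central columns only. To obtain it, replace each of its rows by a marker of type 1, draw the resulting skeleton, and discard the extra rows.

**Wires** The next lemma provides a parabola for each wire. It is a form of the standard lifting of a subdivision of a convex polygon.

**Lemma 5** *Let $W$ be a finite family of disjoint pairs of real numbers, no two of which alternate. There are a function $h$ and quadratic polynomials $Q_e$, $e\in W$, with leading coefficients in $[1,3|W|]$, such that $Q_e(x)=h(x)$ for $x\in e$ and $Q_e(x)>h(x)$ for $x\notin e$.*

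**Proof.** Let $p_e$ be the monic quadratic vanishing on $e$. For $f\ne e$, the polynomial $p_f$ has the same sign $\sigma_{ef}\in\{-1,1\}$ at both points of $e$, because the pairs do not alternate. Put

$$h=\sum_{f\in W}(2p_f-|p_f|),\qquad Q_e=2\sum_{f\in W}p_f-\sum_{f\ne e}\sigma_{ef}\,p_f .$$

The leading coefficient of $Q_e$ lies in the stated range. Moreover,

$$Q_e-h=|p_e|+\sum_{f\ne e}\big(|p_f|-\sigma_{ef}\,p_f\big),$$

which vanishes on $e$ and is positive elsewhere. ■

We can place a copy of $H$ along any such parabola.

**Lemma 6** *Let $u<v$ be real numbers and $Q$ a quadratic polynomial. For all small $s>0$, the rows of $H$ can be represented by points $(x,w)$ and its columns by polynomials $q$ of degree at most two, so that $w-q(x)$ is positive if the column covers the row and negative otherwise. As $s\to0$, the rows of side 1 tend to $(u,Q(u))$, the rows of side 2 tend to $(v,Q(v))$, and all the polynomials tend to $Q$.*

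**Proof.** Take a drawing of $H$ with central columns, and let $d=v-u$. Send a row $(x,w)$ to the point

$$\big(z,\ Q(z)-s^2d\,(w+x^2)\big),$$

where $z=u+sx$ for side 1 and $z=v-sx$ for side 2. Send a column $(a,t_1,t_2)$ to

$$q(z)=Q(z)+2as(z-u)(z-v)+s^2\big[(a^2-t_1)(v-z)+(a^2-t_2)(z-u)\big].$$

At a row of side $g$ we have $q(z)-Q(z)=s^2d\,(a^2-t_g-2ax)+O(s^3)$. The new margin is therefore

$$s^2d\,\big(t_g-(x-a)^2-w\big)+O(s^3).$$

For small $s$ it has the sign of the old margin. The limits follow from the formulas. ■

**Proposition 2** *For every $\beta\in(0,1)$, each $F(k)$ has a drawing in which all curvatures are smaller than $\beta$.*

**Proof.** We use induction on $k_1+k_2$, the case of a single row being trivial. Take drawings of $F(k-e_1)$ and $F(k-e_2)$. Choose $\delta>0$ so that $2\delta$ is smaller than 1 and than every curvature in these two drawings.

*Step 1: draw the frame.* Replace each port row, and each copy of $F(k-e_1)$ or $F(k-e_2)$, by a marker. Its type is the side of the group $\Gamma$ whose system $C_\Gamma$ contains it. The result is a skeleton. Indeed, inside a group or a clause gadget all types agree, and the first operand of a switch has only markers of type 2. Draw this skeleton by Lemma 4. The markers of the ports appear in the order of the diagram.

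*Step 2: adjust the heights.* For each side $g$, apply Lemma 5 to the abscissae of the ends of the wires of that side. This gives a function $h_g$ and polynomials $Q_e$. Replace $w_g(v)$ by

$$w'_g(v)=w_g(v)+\theta h_g(x_v).$$

Choose $\theta>0$ so small that no margin changes sign, every $\theta Q_e$ has leading coefficient below $\beta$, and

$$|w'_g(u)-w'_g(v)|<2\delta(x_u-x_v)^2\qquad\text{for all }u\ne v. \tag{3}$$

For a wire $e$ of side $g$, property 3 of Lemma 4 gives

$$\begin{aligned}\theta Q_e(x_v)&=w'_g(v)&&\text{if $v$ is an end of $e$},\\ \theta Q_e(x_v)&>w'_g(v)&&\text{for every other marker $v$}.\end{aligned}\tag{4}$$

*Step 3: replace the markers.* If a marker $v$ stands for a copy of a preceding system, replace it by the drawing of that system, contracted at $(x_v,w'_1(v),w'_2(v))$. Delete the markers of the ports. For each wire $e$ of side $g$, insert a copy of $H$ by Lemma 6, using the abscissae of its two ends and $Q=\theta Q_e$. The rows of this copy have side $g$, and its columns are lateral of side $g$. Use the same small $s$ throughout.

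Each row now belongs to a marker $u$, namely the marker that its copy replaced or the port to which it is attached. If the row has side $g$, it tends to $(x_u,w'_g(u))$ as $s\to0$. There are four kinds of margins at this row.

- For a column in the same inserted copy, the sign is correct by contraction or by Lemma 6.
- For a column of the skeleton, the margin tends to its margin at the row of side $g$ of $u$. This is nonzero and has the required sign.
- Consider a column in the copy that replaced another marker $v$. If it is central, the margin tends to $w'_g(v)-w'_g(u)-(x_u-x_v)^2$. If it is lateral of side $g$ and curvature $\kappa$, the margin tends to $w'_g(u)-w'_g(v)-\kappa(x_u-x_v)^2$. Both limits are negative by (3), since $2\delta<\min\{1,\kappa\}$.
- Consider a column of a wire $e$ of side $g$ whose copy of $H$ does not contain the row. Then $u$ is not an end of $e$, and the margin tends to $w'_g(u)-\theta Q_e(x_u)$. This is negative by (4).

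So all signs are correct for small $s$. The old curvatures are unchanged. The new ones tend to the leading coefficients of the polynomials $\theta Q_e$, which lie in $(0,\beta)$. ■

### 3.5 From parabolas to disks

**The disks** Draw $F(K,K)$ by Proposition 2 with $\beta=\varepsilon/6$, and let $\eta>0$ be small. A row $(x,w)$ becomes the customer

$$\Big(\eta x,\ \pm\big(1+\eta^2(w+x^2/2)\big)\Big),$$

with the sign $+$ for side 1 and $-$ for side 2. A central column $(a,t_1,t_2)$ becomes the disk with

$$\text{center }\Big(2\eta a,\ \eta^2\,\frac{t_1-t_2}{2}\Big),\qquad\text{radius }1+\eta^2\Big(\frac{t_1+t_2}{2}+a^2\Big).$$

For a customer of side $g$, the squared radius minus the squared distance from the center is

$$2\eta^2\big(t_g-(x-a)^2-w\big)+O(\eta^4).$$

A lateral column $q(x)=\kappa x^2+bx+c$ of side 1 becomes the disk with

$$\text{radius }r=\frac1{1+2\kappa},\qquad\text{center }\Big(-\eta br,\ 1+r+\eta^2\big(c-rb^2/2\big)\Big).$$

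For a customer of side 1, the squared radius minus the squared distance from the center is

$$2r\eta^2\big(w-q(x)\big)+O(\eta^4),$$

where we used $(1-r)/(2r)=\kappa$. The customers of side 2 are close to $(0,-1)$, so they lie outside this disk. Lateral columns of side 2 are treated by reflection in the horizontal axis.

For small $\eta$, the disks therefore reproduce the covering relation of $F(K,K)$ exactly, and all radii lie in $[1-\varepsilon/3,\,1+\varepsilon/3]$. Scaling by $1/(1-\varepsilon/3)$ brings them into $[1,1+\varepsilon]$.

**Size of the numbers** Take the parameters $\delta,\theta,s,\eta$ to be powers of two. Say that a drawing has *precision* $p$ if all its numbers are multiples of $2^{-p}$ of absolute value at most $2^p$.

In Lemma 4, let the expression have size $m$ and depth $D$. All the numbers produced have absolute value $O(m)$, and all the limiting inequalities hold with slack at least $\delta/8$. So $s$ can be taken of order $\delta/m^2$. Each level of the expression adds $O(\log(m/\delta))$ bits, and the precision is

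$$O\big(D\log(m/\delta)\big). \tag{5}$$

Now consider the conditions imposed on $\theta$ and $s$ in Proposition 2, and on $\eta$ above. Each of them asks that a polynomial of bounded degree in the parameter have the sign of its lowest nonzero coefficient. If the data have precision $p\ge\log(NK)$, the coefficients are rationals with $O(p)$ bits. Hence a value $2^{-O(p)}$ satisfies all the conditions, and it can be found by repeated halving.

The skeleton of a frame has depth $O(K)$ and size $(NK)^{O(1)}$. It is drawn with $\delta=2^{-O(p)}$, where $p$ bounds the precision of the two preceding drawings. By (5), $H$ has a drawing of precision $O(K^2)$. So each level of the recursion multiplies the bound on the precision by $O(K^2)$. After at most $2K$ levels, the precision is $K^{O(K)}\log N$.

The whole instance is thus computed in time $(NK)^{O(K)}$. Together with Lemma 3, Proposition 1 and (2), this proves Theorem 1. ■

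## 4 A reduction for unit balls in space

This section proves Theorem 2. In three dimensions, any row of one system can be combined with any row of another. This makes both the planar formula and the recursion on copies of the instance unnecessary.

### 4.1 The set system

Let $B_1=H$, and give *class* 1 to its rows of side 1. For $r=2,3$, obtain $B_r$ from the join expression of $H$ by substituting a copy of $B_{r-1}$ for every row of side 2. The rows of side 1 of this outer $H$ receive class $r$, and the others keep their class. Thus $B_r$ consists of copies of $H$ at levels $1,\dots,r$, and it has size $2^{O(K)}$.

**Lemma 7** *For each $i\le r$, the system $B_r$ without its rows of class $i$ is $(K,K)$-feasible.*

**Proof.** Label the copies of $H$ at level $i$ by a $(0,K)$-solution, and all the other copies by a $(K,0)$-solution. A row of class $j\ne i$ is served by its copy at level $j$. Every row of side 2 is covered by all the columns that cover some row of side 2 in a copy at level $i$, so it is served as well. ■

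We may assume that each clause of $\Phi$ has three literals, possibly repeated. For each variable take a copy of $B_2$, whose classes stand for the two truth values. For each clause take a copy of $B_3$, whose classes stand for its literals.

A row of side 1 in a variable copy *conflicts* with a row of side 1 in a clause copy if the truth value of the first falsifies the literal of the second. The *DCP* instance has all the columns and all the rows of side 2 of these copies. In place of the rows of side 1, it has one row for each conflicting pair, covered by every column that covers either member of the pair. Its size is $N^{O(1)}2^{O(K)}$.

**Proposition 3** *This instance has $\nu\ge K$ if $\Phi$ is satisfiable, and $\nu\le1$ otherwise.*

**Proof.** Given a satisfying assignment, delete from each variable copy the class of its truth value, and from each clause copy the class of a true literal. Every conflicting pair keeps at least one member. Apply Lemma 7 to each copy. For each $i\le K$, the columns labelled $(1,i)$ or $(2,i)$ then form a cover.

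Conversely, suppose that two disjoint covers exist, and label them $(1,1)$ and $(2,1)$. Each copy is assembled by joins from single rows, so by Lemma 1(b) it has an unaided row. This row cannot have side 2, because the second cover serves all such rows. It therefore has side 1 and is missed by the first cover.

The classes of these rows specify a truth assignment and one literal in each clause. If one of these literals were false, two of the rows would conflict, and the first cover would miss the row of that pair. Hence $\Phi$ is satisfiable. ■

### 4.2 The balls

Apply Lemma 4 with $\delta=1/2$ to the disjoint union of the variable copies, replacing each row by a marker of type 1 and then discarding the extra rows. Do the same, separately, for the clause copies. In both drawings all columns are central, and all rows of side 1 have height zero.

Let $\eta>0$ be small. Consider a conflicting pair whose variable row has abscissa $x$ and whose clause row has abscissa $y$. It becomes the customer

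$$P(x,y)=\Big(\eta x,\ \eta y,\ \eta^2\,\frac{x^2-y^2}{2}\Big).$$

A column $(a,t_1,t_2)$ of a variable copy becomes the unit ball with center

$$\big(2\eta a,\ \eta^2(t_2+a^2),\ -1+\eta^2(t_1+a^2)\big).$$

A row $(x,w)$ of side 2 of a variable copy becomes the customer

$$\big(\eta x,\ 1+\eta^2(w+x^2/2),\ -1\big).$$

For these two kinds of customers, one minus the squared distance from the center equals, respectively,

$$2\eta^2\big(t_1-(x-a)^2\big)+O(\eta^3)\qquad\text{and}\qquad 2\eta^2\big(t_2-(x-a)^2-w\big)+O(\eta^4).$$

For small $\eta$, these have the signs of the margins in the drawing. In particular, the ball contains $P(x,y)$ exactly when its column covers the variable row of the pair.

For the columns and the rows of side 2 of the clause copies, use the same formulas and then apply the isometry $(X,Y,Z)\mapsto(Y,X,-Z)$. This isometry sends $P(y,x)$ to $P(x,y)$. So a clause ball contains $P(x,y)$ exactly when its column covers the clause row of the pair.

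Finally, the variable customers of side 2 are close to $(0,1,-1)$, while the clause balls have centers close to $(0,0,1)$. The clause balls therefore miss these customers. By symmetry, the variable balls miss the clause customers of side 2.

The balls thus realize the instance of Proposition 3. By (5), the two drawings have precision $O(K(K+\log N))$, and $\eta$ can be chosen with the same order of bits. This proves Theorem 2. ■

## 5 Conclusion

We have shown that the *DCP* has no constant-factor approximation for disks with nearly equal radii, unless $\mathcal P=\mathcal{NP}$. Under *ETH*, the general logarithmic algorithm is optimal for these instances up to a factor $O(\log\log n)$. For unit balls in space, it is optimal up to a constant factor unless $\mathcal P=\mathcal{NP}$. The feasibility of the *MM-SCP* therefore remains hard with round ranges, identical modes and a large surplus of capacity.

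Three questions about the plane remain open. The first is whether exactly equal radii permit a constant ratio. Our construction needs small differences between the radii, in particular for the nested wires of Lemma 5. The second is whether the hardness holds with two or three modes in place of four. The third is whether the remaining factor $\log\log n$ can be removed, by a better algorithm or by a smaller reduction.
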